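# Identifying spillovers from one imprecisely measured network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for network mismeasurement in experiments usually draw on outside information, such as a second survey, known error rates, or a known degree distribution. We ask when none is needed. We work in the error model of Hardy, Heath, Lee and McCormick, with a large sparse network observed once and a single treatment probability. The mean outcome is an unknown function of true degree plus an unknown function of the number of treated peers. We show that this spillover function is identified unless the tail of the degree distribution is exactly proportional to a Poisson distribution, and that the exception cannot be narrowed. If spillovers are nonlinear, both error rates and the true degree distribution are identified as well. Outcomes may be binary. When only the first treated peer matters, we construct an estimator and show that the minimax mean squared error has order $\min\{1,1/(Nv^2)\}$, where $N$ is the number of subjects and $v$ is the overdispersion of the degrees.

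## 1 Introduction

Field experiments in health (Miguel and Kremer, 2004) and agriculture (Cai et al., 2015) measure spillovers by comparing subjects with different numbers of treated peers. The peers are typically recorded once. Some real connections are left out, some recorded ones transmit nothing, and the researcher does not know how often either happens.

Hardy et al. (2019) address this problem with a mixture model that estimates the two error rates together with the treatment effects. Their proof of identification uses Gaussian outcomes. Their likelihood uses a beta-binomial distribution for the true degrees, which the researcher supplies, and they report that the choice of its mean matters. They also regard binary outcomes, such as adoption of a technology, as unidentified in their model. They prefer the beta-binomial because real degrees vary more than those of an Erdős–Rényi graph.

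We ask whether that variation is itself enough. *Which degree distributions allow one experiment to correct its own network, when the distribution is unknown and only the mean outcome is modeled?*

The answer is nearly all of them. Suppose the mean outcome is a function of degree plus a function of the number of treated peers, with neither function specified. The second function is identified unless the degree distribution has an exactly Poisson tail (Proposition 1). When links can be missed, every distribution with such a tail fails for some spillover function (Proposition 2). A similar result holds for the regression of Hardy et al., in which each exposure condition has its own slope in degree (Proposition 3). Finally, we determine how precision is lost as the network approaches an Erdős–Rényi graph (Proposition 4).

Two strands of earlier work are relevant. The first corrects spillover estimates for link errors. Li et al. (2021) need the error rates, which they estimate from three measurements of the network following Chang et al. (2022). Zhang (2020) obtains nonparametric identification, without additivity, from two measurements. Lewbel et al. (2025) estimate the rates in a linear model from two measurements, or from the two directions of an unsymmetrized survey. Marray (2024) uses aggregate statistics of the true degrees. Hayes and Levin (2026) and Li et al. (2026) denoise the adjacency matrix using low-rank structure. We use one report of each link, no statistic of the true network, and no model of who links to whom. In exchange, we restrict how degree and exposure interact in the mean outcome.

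The second strand concerns errors in variables without side information. Reiersøl (1950) showed that normality is the obstacle to identifying a linear regression. Schennach and Hu (2013) extended this to nonparametric regression, and Chen et al. (2008) treated a misclassified binary regressor. Our question is modeled on theirs, and the Poisson distribution takes the place of the normal. Their arguments use independence or higher moments of the regression error, whereas ours use random assignment. Identification failures for underreported counts are also familiar (Papadopoulos and Santos Silva, 2008). Our main contribution is to show that, for spillovers, Poisson tails are the only failure.

Section 2 sets out the model and Section 3 describes what the data reveal. Section 4 contains the results, and Section 5 discusses their limits. Proofs are in the appendices.

We use the following notation. There are $N$ subjects, each treated independently with known probability $s\in(0,1)$. A subject has outcome $y$ and $d$ true influencers, of whom $k$ are treated. In the observed network she has $A$ treated and $B$ untreated influencers, and $n=A+B$. We write $\Delta f(k)=f(k+1)-f(k)$.

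## 2 Measuring spillovers with a single noisy network

### 2.1 Latent variable model

As in Hardy et al. (2019), each true link is missed with probability $p<1$, and each absent link is recorded with probability $q$, independently of everything else. We take $q=\lambda/N$, so that $\lambda$ is the limiting number of false links per subject on average.

Suppose the empirical distribution of the true in-degrees converges to a distribution $P$. Whatever the clustering of the true network, the counts for a randomly chosen subject then converge to the following model.

1. The degree $d$ is drawn from $P$.
2. Each true influencer is independently treated with probability $s$ and, independently, recorded with probability $1-p$.
3. An independent Poisson$(\lambda)$ number of false influencers is recorded. Each is independently treated with probability $s$.

### 2.2 Outcome model

Conditional on all of these variables, the outcome has mean

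$$m(d)+f(k),\qquad f(0)=0. \tag{1}$$

We describe untreated subjects. The same analysis applies to treated subjects, who may have their own $m$ and $f$. We assume only that $E(d)$ and $E|y|$ are finite and that $\Delta f$ is bounded. The remaining features of the outcome distribution may depend on $d$ and $k$ in any way.

The choice $f(k)=\delta\,\mathbf 1\{k>0\}$ gives the four exposure conditions of Aronow and Samii (2017), with an average spillover that does not vary with degree. The choice $f(k)=\eta k$ gives the linear-in-treated-peers model. Thresholds and non-monotone responses are also covered, and the researcher need not know which applies.

Let $d^*\le\infty$ be the supremum of the support of $P$. Statements that $f$ is zero, linear, or identified refer to its values at $k\le d^*$.

We call $(P,p,\lambda,m,f)$ a *structure*. Two structures are *equivalent* if they give the same distribution of $(A,B)$ and the same $E(y\mid A,B)$. A quantity is *identified* if it has the same value in every structure equivalent to the true one.

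## 3 Characterizing what the observed network reveals

If the network were correct, the response to observed treated peers would be the same at every observed degree. Errors generally break this pattern. When degrees are overdispersed, for instance, a subject who names many peers tends to have a smaller share of false links and a larger number of missing ones. The resulting interaction carries information about $\lambda$ and $p$. Under Poisson degrees, the observed degree says nothing about either quantity, and the interaction vanishes.

To make this precise, put $r=p/(1-p)$ and

$$z_d=d!\,(1-p)^dP(d),\qquad K(u)=\sum_{d\ge0}z_d\frac{(u+r)^d}{d!}.$$

The series converges for $|u+r|<1+r$. It is the generating function of the number of recorded true links, so

$$Q(u):=E(u^n)=e^{\lambda(u-1)}K(u). \tag{2}$$

For $|b|<s$ and $|u-b|<1-s$, define

$$M(u,b)=E\left[y\left(\frac bs\right)^A\left(\frac{u-b}{1-s}\right)^B\right].$$

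Two structures are equivalent exactly when they have the same $Q$ and $M$.

Write $a=b+sr$. After averaging, a false link contributes a factor $u$ to $M$. A true link contributes $(1-p)a$ when it is treated and $(1-p)(u+r-a)$ when it is not. Hence

$$M(u,b)=e^{\lambda(u-1)}\sum_{k,l\ge0}z_{k+l}\{m(k+l)+f(k)\}\frac{a^k(u+r-a)^l}{k!\,l!}. \tag{3}$$

By the binomial theorem, the part involving $m$ does not depend on $b$. Therefore, for $j\ge1$,

$$\partial_b^jM(u,b)=e^{\lambda(u-1)}\sum_{k,l\ge0}z_{j+k+l}\,\Delta^jf(k)\frac{a^k(u+r-a)^l}{k!\,l!}. \tag{4}$$

These series are analytic on the convex set $\Omega_r=\{(u,b)\in\mathbb C^2:|a|+|u+r-a|<1+r\}$, which increases with $r$. For two equivalent structures, they agree on the smaller of the two sets. We write $Z=\partial_bM$. By (4), $Z\equiv0$ if and only if $f$ is zero.

The linear-in-treated-peers model gives a simple illustration. There (4) reads $Z=\eta(Q'-\lambda Q)$. Evaluate this identity and its derivative along $b=su$ at $u=1$, and eliminate $\lambda$. When the moments exist and $\operatorname{Var}(n)\neq E(n)$, the result is

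$$\eta=\frac{E[\,y\,(A-sn)(n-1-En)\,]}{s(1-s)\{\operatorname{Var}(n)-E(n)\}}.$$

Neither error rate appears. The overdispersion of the observed degrees plays the part of a first stage.

## 4 Recovering spillovers without outside information

### 4.1 Identification

Say that $P$ has a *Poisson tail* if there are $C,\mu>0$ with $P(d)=C\mu^d/d!$ for all sufficiently large $d$. This requires exact equality. Bounded distributions and power laws do not have Poisson tails. Neither does the negative binomial, which is the sparse limit of the overdispersed prior of Hardy et al.

**Proposition 1.** *Suppose $f$ is not zero and $P$ does not have a Poisson tail. Then $f$ and $\lambda$ are identified. If $f$ is also nonlinear, then $p$, $P$, and the values of $m$ on the support of $P$ are identified.*

*Proof.* See Appendix A. ∎

The hypotheses concern only the true structure. Competing structures range over the whole model. In particular, the data determine whether one treated peer suffices or several are needed. Since only conditional means are used, the result covers binary outcomes.

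Both exceptions in Proposition 1 are real.

**Proposition 2.**

*(a) If $f$ is linear and $p>0$, then neither $p$ nor $E(d)$ is identified, provided $E(d)>0$.*

*(b) If $P$ has a Poisson tail and $p>0$, there is a bounded, nonzero $f$ that is not identified, whatever $m$ is.*

*(c) If $P$ is Poisson with positive mean and $\lambda>0$, no nonzero $f$ is identified.*

*These failures persist when the entire distribution of $(y,A,B)$ is known.*

*Proof.* See Appendix B. ∎

Thus, when $p>0$, a degree distribution identifies every spillover function if and only if it does not have a Poisson tail.

### 4.2 Exposure conditions with separate slopes

Hardy et al. allow the spillover to vary with degree. Their regression replaces (1) by

$$\alpha_0+\beta_0d\ \text{ if }k=0,\qquad \alpha_1+\beta_1d\ \text{ if }k>0. \tag{5}$$

We keep this mean, but drop normality and leave $P$ unknown. Competing structures now also have the form (5).

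**Proposition 3.** *Suppose $(\alpha_0,\beta_0)\ne(\alpha_1,\beta_1)$ and $\beta_1\ne0$. Suppose the support of $P$ contains two positive degrees, one of which is at least four. If the restriction of $P$ to $d\ge1$ is not proportional to a Poisson distribution, then $P$, $p$, $\lambda$ and all four coefficients are identified. If $P$ is Poisson and $p>0$, the average spillover $\alpha_1-\alpha_0+(\beta_1-\beta_0)E(d)$ is not identified.*

*Proof.* See Appendix C. ∎

### 4.3 Estimation

We return to a finite network and take $f(k)=\delta\,\mathbf 1\{k>0\}$. Equation (4) becomes

$$Z(u,b)=\delta\,e^{\lambda(u-1)}K'(u-b-sr).$$

Let $w=1-s/(1-p)$. With $Z$ and its partial derivatives evaluated at $(1,s)$,

$$\lambda=\frac{Z_u+Z_b}{Z},\qquad \frac{K''(w)}{K'(w)}=-\frac{Z_b}{Z},\qquad \delta=\frac{Z}{K'(w)}. \tag{6}$$

The sample versions of the generating functions are the polynomials

$$\widehat Q(u)=\frac1N\sum_iu^{n_i},\qquad \widehat M(u,b)=\frac1{N(1-s)}\sum_{i\text{ untreated}}y_i\left(\frac bs\right)^{A_i}\left(\frac{u-b}{1-s}\right)^{B_i}.$$

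Put $\widehat Z=\partial_b\widehat M$. Given an upper bound $p_0<1$ on $p$, estimation takes three steps.

1. Set $\hat\lambda=(\widehat Z_u+\widehat Z_b)/\widehat Z$ and $\widehat K(u)=e^{-\hat\lambda(u-1)}\widehat Q(u)$.
2. Choose $\hat w$ in $W=[1-s/(1-p_0),\,1-s]$ to minimize $|\widehat K''(\hat w)/\widehat K'(\hat w)+\widehat Z_b/\widehat Z|$.
3. Set $\hat p=1-s/(1-\hat w)$, and let $\hat\delta$ be $\widehat Z/\widehat K'(\hat w)$ truncated to $[-1,1]$.

If a denominator vanishes, set the estimates to zero.

To assess this estimator, we generate degrees as Hardy et al. do, but replace their beta distribution by an unknown one. Subjects have independent, identically distributed sociabilities $\Lambda_i\in[\Lambda_-,\Lambda_+]$, where $0<\Lambda_-<\Lambda_+$. Each $j\ne i$ independently influences $i$ with probability $\Lambda_i/N$. In the limit,

$$\operatorname{Var}(d)-E(d)=\operatorname{Var}(\Lambda).$$

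Outcomes lie in $[0,1]$ and are independent given everything else. Each has a distribution that depends only on the subject's own treatment, $d$, and $k$.

Fix $p_0,\delta_0\in(0,1)$ and $\lambda_0\geq 0$. Let $\mathcal M(v)$ be the set of these models with $p\le p_0$, $\lambda\le\lambda_0$, $|\delta|\ge\delta_0$ and $\operatorname{Var}(\Lambda)\ge v$.

**Proposition 4.** *There are positive constants $c,C,v_0,N_0$, depending only on $s,\Lambda_\pm,p_0,\lambda_0,\delta_0$, such that for $N\ge N_0$ and $0\le v\le v_0$,*

$$c\min\left\{1,\frac1{Nv^2}\right\}\le\inf_{\tilde\delta}\sup_{\mathcal M(v)}E(\tilde\delta-\delta)^2\le\sup_{\mathcal M(v)}E(\hat\delta-\delta)^2\le C\min\left\{1,\frac1{Nv^2}\right\}.$$

*The infimum is over all functions of the outcomes, the treatments, and the entire observed network. The same bounds hold for $p$ and $\hat p$.*

*Proof.* See Appendix D. ∎

Fixed overdispersion therefore gives the usual $\sqrt N$ rate, and uniformly consistent estimation is possible exactly when $\sqrt N\,v\to\infty$. Appendix D also gives a consistent estimator for general $f$, for which we claim no rate.

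## 5 Discussion

Variation in degree can do the work of a second network survey. Under (1), or under (5) with the conditions of Proposition 3, it also removes the need for a Gaussian likelihood or a prior on the density of the true network.

Some restriction on the mean is unavoidable: Appendix B shows that missing links can otherwise be absorbed into the outcome distribution. Our results also rely on the error rates being common to all subjects. If some respondents simply name more false peers than others, part of the observed overdispersion is noise, and the propositions do not apply. Propositions 1–3 concern the sparse limit, whereas the proposition of Hardy et al. holds at fixed $N$. We have not studied the finite-sample performance of the estimator numerically.

## A Proof of Identification

We use two classical theorems (Titchmarsh, 1939).

- **Pringsheim.** A power series with nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $R$.
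- **Phragmén–Lindelöf.** An entire function of exponential type that is bounded by $C$ on the sides of a sector of opening less than $\pi$ is bounded by $C$ inside it.

Put $\phi_j=\Delta^jf(0)$, so that $f(k)=\sum_j\binom kj\phi_j$. Define

$$g(\tau)=e^{-\tau}\sum_{k\ge0}\Delta f(k)\frac{\tau^k}{k!}.$$

This entire function determines $f$, and $g^{(j)}(0)=\phi_{j+1}$. Because $\Delta f$ is bounded,

$$|g(\tau)|\le Ce^{|\tau|-\operatorname{Re}\tau}. \tag{7}$$

**Lemma.** *(i) If $g(\tau)=\omega g(\omega\tau+\sigma)$ for all $\tau$, where $\omega,\sigma\in\mathbb C$ and $\omega\notin\{0,1\}$, then $g\equiv0$. (ii) If $g$ has a period with nonzero real part, then $g$ is constant.*

*Proof.* (i) Let $F(\tau)=g(\tau+\sigma/(1-\omega))$. Then $F(\tau)=\omega F(\omega\tau)$, and $F$ satisfies (7) with a larger constant $C$. Suppose $F\not\equiv0$. Comparing Taylor coefficients shows that $\omega$ is a root of unity, of order $\ell\ge2$ say. So $|F|$ is invariant under rotation by $2\pi/\ell$, and it is bounded on the positive axis. If $\ell\ge3$, Phragmén–Lindelöf shows that $F$ is bounded.

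If $\ell=2$, fix $\theta\in(0,\pi/2)$. On the rays of argument $\theta$ and $\pi-\theta$, symmetry and (7) give

$$|F(\tau)|\le Ce^{\tan(\theta/2)\operatorname{Im}\tau}.$$

Phragmén–Lindelöf, applied to $F(\tau)e^{i\tau\tan(\theta/2)}$, extends this bound to the sector between the rays. Letting $\theta\to0$ shows that $F$ is bounded in the upper half-plane, and hence everywhere.

In both cases $F$ is constant by Liouville's theorem. Then $F=\omega F$ forces $F\equiv0$.

(ii) Since $g$ is real on the real axis, the conjugate of a period is a period. So $g$ has a real period $t>0$. Applying (7) at $\tau+jt$ and letting $j\to\infty$ gives $|g(\tau)|\le C$. Liouville's theorem finishes the proof. ∎

Let bars denote a structure equivalent to the true one. Since $Z\not\equiv0$, neither $f$ nor $\bar f$ is zero. Put $c=\bar\lambda-\lambda$ and $h=s(\bar r-r)$. By (2), $K(u)=e^{c(u-1)}\bar K(u)$. We will prove that

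$$c=0,\qquad \bar f=f,\qquad\text{and either } h=0 \text{ or } f \text{ is linear}. \tag{8}$$

This suffices. When $c=h=0$, equation (2) gives $\bar P=P$, and (3) then gives $\bar m=m$ on its support.

Call $P$ *light* if $z_d\le C^{d+1}$ for some $C$ and all $d$. This holds exactly when $K$, or equivalently $Q$, extends to an entire function of exponential type. Thus $P$ is light if and only if $\bar P$ is.

**Case 1: $P$ is not light and $r=\bar r$.**

Setting $a=0$ in (4) gives

$$\partial_b^jM(u,-sr)=\phi_j\,e^{\lambda(u-1)}K^{(j)}(u)=\phi_j(\partial_u-\lambda)^jQ(u). \tag{9}$$

Hence, for every $j\ge1$,

$$\phi_j(\partial_u-\lambda)^jQ=\bar\phi_j(\partial_u-\bar\lambda)^jQ. \tag{10}$$

A solution of a nontrivial linear differential equation with constant coefficients has exponential type. The two operators in (10) must therefore coincide. This gives $\phi_j=\bar\phi_j$ for all $j$. Since some $\phi_j\ne0$, it also gives $\lambda=\bar\lambda$.

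**Case 2: $P$ is not light and $r\ne\bar r$.**

The hypotheses here are symmetric in the two structures, so assume $\varepsilon=\bar r-r>0$. The idea is that the barred structure has extra missing links, and at some degrees it has so many that they smooth away all curvature in $\bar f$.

For $\nu\ge0$ let

$$x_\nu=\bar K^{(\nu)}(-r)=\sum_{l\ge0}\bar z_{\nu+l}\frac{\varepsilon^l}{l!}\in(0,\infty).$$

Let $L_\nu$ be a random variable equal to $l$ with probability $\bar z_{\nu+l}\varepsilon^l/(l!\,x_\nu)$. Then $E(L_\nu)=\varepsilon x_{\nu+1}/x_\nu$.

Fix $j\ge2$. Equate (9) with the barred version of (4) at $b=-sr$, and divide by $e^{\bar\lambda(u-1)}$. For $u$ near $-r$ this gives

$$\phi_j(\partial_u+c)^j\bar K(u)=\sum_{k,l}\bar z_{j+k+l}\,\Delta^j\bar f(k)\frac{(s\varepsilon)^k\{u+r+(1-s)\varepsilon\}^l}{k!\,l!}.$$

Differentiate $\nu$ times at $u=-r$ and divide by $x_{\nu+j}$:

$$\phi_j\sum_{i=0}^j\binom ji c^i\frac{x_{\nu+j-i}}{x_{\nu+j}}=E\,\psi(L_{\nu+j}),\qquad \psi(l)=E\,\Delta^j\bar f(\operatorname{Bin}(l,s)). \tag{11}$$

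The function $\Delta^{j-1}\bar f$ is bounded, and the total variation distance between $\operatorname{Bin}(l,s)$ and $1+\operatorname{Bin}(l,s)$ tends to zero. So $\psi$ is bounded and $\psi(l)\to0$.

We claim that $L_\nu,\dots,L_{\nu+j}$ all tend to infinity in probability along some sequence of values of $\nu$. Fix an integer $J\ge1$ and a number $t>1$. The sequence $\bar z_d/t^d$ is unbounded, so it sets a new record at some $D>J+j$. Then $\bar z_d\le\bar z_D/t$ for all $d<D$. Take $\nu=D-J-j-1$.

For $\nu\le\nu'\le\nu+j$, the number $l^*=D-\nu'$ lies between $J+1$ and $J+j+1$. Comparing each probability with that of $l^*$ gives

$$\Pr(L_{\nu'}\le J)\le\frac1t\sum_{l\le J}\frac{\varepsilon^{\,l-l^*}\,l^*!}{l!}.$$

The sum is bounded in terms of $J$, $j$ and $\varepsilon$ alone. Choosing $t$ large makes the right side at most $1/J$, and letting $J\to\infty$ proves the claim.

Along this sequence, the right side of (11) tends to zero. Each ratio $x_{\nu'+1}/x_{\nu'}$ tends to infinity, so the left side tends to $\phi_j$. Hence $\phi_j=0$ for all $j\ge2$, and $f$ is linear.

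It follows that $\partial_b^2M\equiv0$, so $\bar f$ is linear by (4). Now $Z$ does not depend on $b$, so (10) holds for $j=1$. As in Case 1, $\phi_1=\bar\phi_1$ and $\lambda=\bar\lambda$.

**Case 3: $P$ is light.**

We use the classical Borel transform (Boas, 1954, Chapter 5). The series $H(\xi)=\sum_dz_d\xi^{-d-1}$ converges for large $|\xi|$. Let $\oint$ denote integration over a large circle, divided by $2\pi i$. Then $z_d=\oint\xi^dH\,d\xi$ and $K(u)=\oint e^{\xi(u+r)}H\,d\xi$. Consequently

$$\bar z_d=\bar K^{(d)}(-\bar r)=\oint(\xi-c)^d\,e^{c+\xi r-(\xi-c)\bar r}H\,d\xi.$$

Insert these formulas into the two versions of (4) with $j=1$, and subtract. The series converge uniformly on the circle, so

$$\oint T(a,\xi)H(\xi)e^{\xi(u+r)}d\xi=0,\qquad T(a,\xi)=\xi g(a\xi)-(\xi-c)\,\bar g\big((a+h)(\xi-c)\big).$$

By analyticity this holds for all $a$ and $u$. Differentiating in $u$ at $-r$ shows that the Laurent series of $T(a,\cdot)H$ has no negative powers. Thus

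$$T(a,\cdot)H\text{ extends to an entire function, for every }a. \tag{12}$$

*Suppose first that $d^*<\infty$.* Then $H$ has a pole of order $d^*+1$ at zero, so $T(a,\cdot)$ vanishes there to at least that order. In particular $c\,\bar g(-(a+h)c)=0$ for all $a$, which forces $c=0$. Then $\bar K=K$, so $\bar d^*=d^*$. The coefficient of $\xi^j$ in $T$ gives

$$\phi_ja^{j-1}=\bar\phi_j(a+h)^{j-1}\qquad\text{for all } a \text{ and } 1\le j\le d^*.$$

So $\phi_j=\bar\phi_j$ in this range. If $h\ne0$, then $\phi_j=0$ for $2\le j\le d^*$. This proves (8).

*Now suppose that $d^*=\infty$.* We claim that there is a $\xi_1>0$ with $T(\cdot,\xi_1)\equiv0$ for which one of the following holds:

- (I) $\partial_\xi T(\cdot,\xi_1)\equiv0$.
- (II) $T(\cdot,\xi_2)\equiv0$ for some $\xi_2\ne0$ with $\operatorname{Re}\xi_2<\xi_1$.

If $T\equiv0$, then (I) holds. Otherwise, (12) shows that $H$ is meromorphic in the plane. It is analytic at infinity, so it is rational. Again by (12), each pole of $H$ is a zero, of at least the same order, of every $T(a,\cdot)$.

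Since infinitely many $z_d$ are positive, $H$ has a nonzero pole. By Pringsheim's theorem, the largest modulus $\xi_1$ of a pole is itself a pole. If it were simple and the only nonzero pole, partial fractions would give $z_d=C\xi_1^d$ for all large $d$. That is a Poisson tail, which we have excluded. So either $\xi_1$ is a multiple pole, giving (I), or there is another nonzero pole, giving (II). This proves the claim.

Neither $\xi_1$ nor $\xi_2$ equals $c$, since otherwise $T(a,c)=cg(ac)$ would force $g\equiv0$. Put $\omega(\xi)=1-c/\xi$ and substitute $a=\tau/\xi$ in $T=0$. At $\xi=\xi_1$, and under (II) also at $\xi=\xi_2$, we obtain

$$g(\tau)=\omega(\xi)\,\bar g\big(\omega(\xi)\tau+h(\xi-c)\big)\quad\text{for all }\tau. \tag{13}$$

Under (I), the $\xi$-derivative of the right side of (13) vanishes at $\xi_1$. Using (13) to express $\bar g$ and $\bar g'$ through $g$ and $g'$, this says

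$$\frac{d}{d\tau}\left\{(c\tau+h\xi_1^2)\,g(\tau)\right\}=0.$$

If $c\ne0$, the expression in braces is a constant that vanishes somewhere, so $g\equiv0$, which is impossible. Hence $c=0$, and either $h=0$ or $g$ is constant.

Under (II), eliminate $\bar g$ between the two instances of (13). This gives $g(\tau)=\omega g(\omega\tau+\sigma)$ for some $\sigma$, where $\omega=\omega(\xi_2)/\omega(\xi_1)$. If $c\ne0$ then $\omega\notin\{0,1\}$, contradicting Lemma (i). So $c=0$, and $g(\tau)=g(\tau+h(\xi_2-\xi_1))$. By Lemma (ii), either $h=0$ or $g$ is constant.

Under both alternatives, (13) now reads $g(\tau)=\bar g(\tau+h\xi_1)$, with $h=0$ or $g$ constant. Therefore $\bar g=g$. Since a constant $g$ corresponds to a linear $f$, (8) follows. ∎

## B Proof of Non-identification

Keep $y$ and the observed network unchanged, but declare the missing links not to be links. The new degree $\bar d$ is the number of recorded true links, of which $\bar k$ are treated. The new error parameters are $\bar p=0$ and $\bar\lambda=\lambda$.

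Let $L$ be the number of discarded links. Then $\Pr(L=l\mid\bar d)$ is proportional to $z_{\bar d+l}\,r^l/l!$. Given the new latent variables, $y$ has mean

$$E\left[m(\bar d+L)+f(\bar k+\operatorname{Bin}(L,s))\mid\bar d,\bar k\right]. \tag{14}$$

So if the mean could be any function of degree and treated peers, a positive $p$ would never be identified. For (a) and (b), we check that (14) is additive.

(a) If $f$ is linear, (14) is additive with the same $f$. The new mean degree is $(1-p)E(d)$.

(b) Suppose $P(d)=C\mu^d/d!$ for $d\ge d_0$. For $\bar d\ge d_0$, the conditional distribution of $L$ is Poisson$(p\mu)$. With $X\sim\operatorname{Poisson}(sp\mu)$, set $\bar f(k)=E\{f(k+X)-f(X)\}$. Then (14) is additive, with spillover function $\bar f$, provided

$$E[\Delta f(k+\operatorname{Bin}(L,s))\mid\bar d=d]=E\,\Delta f(k+X)\qquad\text{for }0\le k<d<d_0.$$

These are finitely many homogeneous linear equations in $\Delta f$, so they have a nonzero solution of finite support. For this solution $f$ is bounded and $g$ is not constant. Since $\bar g(\tau)=g(\tau+sp\mu)$, Lemma (ii) gives $\bar f\ne f$.

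(c) Let $P$ be Poisson$(\mu)$. The counts of recorded true links, missing links and false links, each split by treatment status, are six independent Poisson variables. Put

$$\theta=\frac{(1-p)\mu}{(1-p)\mu+\lambda}\in(0,1).$$

Given $(A,B)$, the count $k$ is distributed as $\operatorname{Bin}(A,\theta)+\operatorname{Poisson}(sp\mu)$, and $d$ as $\operatorname{Bin}(n,\theta)+\operatorname{Poisson}(p\mu)$. In each sum the terms are independent.

Thus $E(y\mid A,B)=\bar m(n)+\bar f(A)$, where $\bar f(0)=0$ and $\bar f$ has bounded increments. Declaring the observed network to be the true one therefore gives an equivalent structure. Since $g(\tau)$ is the derivative of $Ef(\operatorname{Poisson}(\tau))$, we have $\bar g(\tau)=\theta g(\theta\tau+sp\mu)$. Lemma (i) gives $\bar f\ne f$.

None of these constructions changes $(y,A,B)$. ∎

## C Proof for Separate Slopes

Put $\delta=\alpha_1-\alpha_0$, $\gamma=\beta_1-\beta_0$ and $x=u-b$. The calculation behind (3) gives

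$$M=e^{\lambda(u-1)}\{F(u)-J(x-sr)\},$$

where

$$F(u)=\alpha_1K(u)+\beta_1(u+r)K'(u),\qquad J(u)=\delta K(u)+\gamma(u+r)K'(u).$$

The spillover $\delta+\gamma d$ is nonzero at some positive degree in the support, so $J'\not\equiv0$. The derivative of $M$ in $x$, with $u$ held fixed, is $-e^{\lambda(u-1)}J'(x-sr)$. This identifies $\lambda$. It follows that $K$, $F'$ and the function $x\mapsto J'(x-sr)$ are identified.

Suppose an equivalent structure has $\bar r\ne r$, and let $\kappa=K'$. On the interval $I=(-\max(r,\bar r),1)$, both $\kappa$ and $\kappa'$ are positive. The equality $F'=\bar F'$ reads

$$c_0\kappa+(c_1u+c_2)\kappa'=0,\qquad (c_1,c_2)=(\beta_1-\bar\beta_1,\ \beta_1r-\bar\beta_1\bar r),$$

for some constant $c_0$. Here $(c_1,c_2)\ne(0,0)$ because $\beta_1\ne0$. By positivity, $c_0\ne0$ and $c_1u+c_2$ has no zero in $I$.

If $c_1=0$, then $\kappa$ is an exponential, so $z_d$ is geometric for $d\ge1$. We have excluded this.

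Otherwise $\kappa(u)=C|u-u_0|^e$ on $I$, for some real exponent $e$ and some $u_0\notin I$. For $0<x<1-s$, the equality $J'(x-sr)=\bar J'(x-s\bar r)$ becomes

$$|x-u_0-sr|^{e-1}\ell(x)=|x-u_0-s\bar r|^{e-1}\bar\ell(x),$$

where $\ell$ and $\bar\ell$ are nonzero polynomials of degree at most one. The logarithmic derivatives of the two sides are equal rational functions. Comparing their residues at $u_0+sr$ gives $e-1\in\{-1,0,1\}$. Then $K$ is a polynomial of degree at most three, contradicting $d^*\ge4$.

So $r$ is identified, and with it $P$. The expansions of $F'$ and $J'$ at $-r$ give $\alpha_1+\beta_1d$ and $\delta+\gamma d$ at every positive degree in the support. Two such degrees determine the coefficients.

Finally, let $P$ be Poisson$(\mu)$ and $p>0$. Discard each missing link independently with probability $t\in[0,1]$, leaving $y$ unchanged. The retained links follow the model of Section 2.1 with a miss rate of at most $p$. The number discarded is Poisson$(tp\mu)$, independently of the retained links, so the new mean again has the form (5). With $\nu=stp\mu$, the new average spillover is

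$$\exp(-\nu)\,\{\delta+\gamma(\mu-\nu)\}.$$

This is not constant in $\nu$. ∎

## D Proof of the Estimation Rate

Constants below depend only on the quantities listed in Proposition 4 and on the compact sets considered. Let $\mathbf t$ denote the treatment vector.

**Upper bound.** In the limiting model, $K(u)=Ee^{(1-p)\Lambda(u-1)}$. Write the mean outcome as $m(d)+\delta-\delta\mathbf 1\{k=0\}$. Averaging over the $N-1$ potential influencers shows that $E\widehat M(u,b)$ is a function of $u$ alone, minus

$$\delta\,E\left[1+\frac{(1-\Lambda/N)\lambda(u-1)+(1-p)\Lambda(u-b-sr-1)}{N}\right]^{N-1}.$$

This expression equals $\delta e^{\lambda(u-1)}K(u-b-sr)+O(1/N)$, uniformly on compact subsets of $\mathbb C^2$. In the same way, $E\widehat Q=Q+O(1/N)$.

Fix $(u,b)$ in a compact set and write $\widehat M=N^{-1}\sum_iX_i$, where $|X_i|\le C^{1+n_i}$. Given $\mathbf t$, the $X_i$ are independent with bounded second moments. So $E\operatorname{Var}(\widehat M\mid\mathbf t)\le C/N$.

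Changing $t_j$ changes $E(X_j\mid\mathbf t)$ by at most $C$. For $i\ne j$, the change matters only when $j$ is a true or recorded influencer of $i$. The expectation of $C^{1+n_i}$ restricted to that event is $O(1/N)$. Hence $E(\widehat M\mid\mathbf t)$ changes by at most $C/N$, and the Efron–Stein inequality bounds its variance by $C/N$. Thus $\operatorname{Var}(\widehat M)\le C/N$. The same bound holds for $\widehat Q$, which is an average of independent terms.

Let $\zeta$ be the largest error among $\widehat Z,\widehat Z_u,\widehat Z_b$ at $(1,s)$ and $\widehat Q,\widehat Q',\widehat Q''$ on $W$. Cauchy's integral formula on fixed circles turns the bias and variance bounds above into $E\zeta^2\le C/N$.

Both $|Z(1,s)|$ and $\min_WK'$ are bounded below by a positive constant. Therefore, when $\zeta$ is below a suitable constant, the errors in $\hat\lambda$, in $\widehat Z_b/\widehat Z$, and in $\widehat K'$ and $\widehat K''/\widehat K'$ on $W$ are at most $C\zeta$. By (6) and the definition of $\hat w$,

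$$\left|\frac{K''}{K'}(\hat w)-\frac{K''}{K'}(w)\right|\le C\zeta.$$

Put $\xi=(1-p)\Lambda$. The derivative of $K''/K'$ at $u$ is the variance of $\xi$ after its distribution is reweighted by $\xi e^{\xi(u-1)}$. For $u\in W$ these weights lie between two positive constants, so the derivative is at least $cv$.

For $v>0$, it follows that $|\hat w-w|$, $|\hat p-p|$ and $|\hat\delta-\delta|$ are at most $C\zeta/v$. The event that $\zeta$ exceeds the constant has probability at most $C/N$, and the estimates are always bounded. This gives the upper bound.

**Lower bound.** Let $\xi_0=(\Lambda_-+\Lambda_+)/2$, and let $\xi=\xi_0\pm\sqrt v$ with equal probabilities. For $r\ge0$, define a model by

$$\lambda=0,\qquad p=\frac r{1+r},\qquad \Lambda=(1+r)\xi,\qquad \delta_r=\delta_0e^{sr\xi_0}.$$

Untreated outcomes are Bernoulli with mean $(1+\delta_0)/2-\delta_r\mathbf 1\{k=0\}$, and treated outcomes are zero. When $r$ and $v_0$ are below suitable constants, these models belong to $\mathcal M(v)$, and the Bernoulli means are bounded away from zero and one.

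Given $\xi$, each link is recorded with probability $\xi/N$. So the joint distribution of the observed network and the treatments does not depend on $r$. Given these, the outcomes are independent.

Let $N_1$ be the number treated. An unrecorded link is real with probability $r\xi/(N-\xi)$. For an untreated subject, the success probabilities under $r$ and under $0$ therefore differ by $\delta_0\mathbf 1\{A_i=0\}\,|E(\chi\mid n_i,N_1)|$, where

$$\chi=e^{sr\xi_0}\left(1-\frac{r\xi}{N-\xi}\right)^{N_1}-1=-sr(\xi-\xi_0)+O\left(r\left\{v+\left|\frac{N_1}N-s\right|+\frac1N\right\}\right).$$

The posterior log odds between the two values of $\xi$ are $O(\sqrt v\,(1+n_i))$. Hence $|E(\xi-\xi_0\mid n_i)|\le Cv(1+n_i)$.

The Kullback–Leibler divergence between Bernoulli distributions with means bounded away from zero and one is at most a constant times the squared difference of the means. Summing over subjects, and using $E(N_1/N-s)^2\le1/N$, the divergence between the distributions of the full data is at most $Cr^2(Nv^2+1)$.

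Take $r=c\min\{1,1/(\sqrt Nv)\}$ with $c$ small. By Pinsker's inequality, the two distributions are within total variation distance $1/2$. Their values of $\delta$, and their values of $p$, differ by at least a constant times $r$. Le Cam's two-point bound completes the proof. ∎

**General spillover functions.** Keep the sampling model of Section 4.3, but allow any $f$. Let $\Theta$ be the set of structures with

$$p\le p_0,\quad \lambda\le\lambda_0,\quad E(d^2)\le\Lambda_++\Lambda_+^2,\quad |m|\le1,\quad |\Delta f|\le1.$$

This set is compact under coordinatewise convergence. Use $L^2$ norms on the real sets $\{0\le u\le1\}$ for $Q$ and $\{0\le b\le s,\ 0\le u-b\le1-s\}$ for $M$. The moment bound and dominated convergence make $(Q,M)$ continuous on $\Theta$.

The variance bounds above did not use the form of $f$, and the counts converge in distribution to those of Section 2.1. So $(\widehat Q,\widehat M)$ converges in probability to $(Q,M)$. By compactness, a minimizer of $\|\widehat Q-Q\|+\|\widehat M-M\|$ over $\Theta$ approaches, in probability, the set of structures equivalent to the truth. It is therefore consistent for every coordinate identified in Proposition 1.
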